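# How Many Experimental Arms Are New Treatments Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who has run a pricing experiment can choose among the tested prices, or can use shape restrictions on demand to choose an untested one. I measure the value of the second option by the number of arms the first would need to give the same minimax regret guarantee, when both experiments are designed optimally. With $n$ arms, the option is worth exactly one additional arm if demand is only known to be decreasing. If demand is also convex, it is worth $\frac56\ln n+O(1)$ additional arms, so the proportional improvement in the guarantee tends to zero. This changes at the third derivative. If the first three derivatives of demand alternate in sign, $n$ arms do the work of at least $1.2n$ for large $n$. With $k\ge4$ alternating derivatives they do the work of order $n^{(k-1)/2}$ arms, and under complete monotonicity of $\exp(\frac{\pi}{2}\sqrt n+O(\ln n))$ arms. The proofs give explicit designs.

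## 1 Introduction

An experiment tests a few values of a treatment, and the best value usually lies between them. There are two remedies. The experimenter can add arms, or the decision maker can leave the experimental support and rely on assumptions about the shape of the response. Arms are costly to administer, so it is natural to ask at what rate one remedy substitutes for the other. How many arms is the freedom to use new treatments worth?

Higbee (2025) develops the second remedy. He bounds the effects of untested treatments by shape restrictions and selects a policy by minimax regret. His application has four tested prices for electricity connections in Kenya and assumes that demand is decreasing and convex. Allowing new prices lowers estimated maximum regret by about 65%. That comparison holds the experiment and its results fixed. It does not say whether a researcher who plans to use new treatments can safely run a smaller experiment.

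I study this question in the pricing model of that application. Two decision makers each choose where to place their arms, and then learn demand at those prices. One may assign any price, and the other must assign a tested price. Each is judged by the largest maximum regret she could face after the experiment. Let $A_k(n)$ be the number of arms the second needs to match the first, when the first has $n$ arms and both know that the first $k$ derivatives of demand alternate in sign. I obtain the following values.

| Restriction on demand | Equivalent number of arms $A_k(n)$ |
|---|---|
| Decreasing ($k=1$) | $n+1$ |
| Decreasing and convex ($k=2$) | $n+\frac56\ln n+O(1)$ |
| $k=3$ | between $1.2n$ and $Cn$ for large $n$ |
| $4\le k<\infty$ | of order $n^{(k-1)/2}$ |
| Completely monotone ($k=\infty$) | $\exp\big(\frac\pi2\sqrt n+O(\ln n)\big)$ |

The second row is the restriction used in the Kenyan application. Under it, new treatments can be very valuable for particular data, yet they save a vanishing fraction of the arms needed for a given guarantee. This remains true if the decision maker may randomize over prices. Signing one more derivative makes the saving a constant fraction, and signing two more changes its order.

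### 1.1 Related literature

The decision problem belongs to the literature on statistical treatment rules (Manski 2004; Kitagawa and Tetenov 2018), with minimax regret applied to an identified set as in Manski (2007). Higbee (2025) and Manski (2025) introduce untested treatments and take the tested ones as given. Higbee (2026) designs a second experimental wave to reduce sampling uncertainty about a later policy choice. Chavez (2026) places the arms of an encouragement experiment to minimize the worst-case length of an identified set or confidence interval. Length and regret behave differently here. Under convexity, the bounds on revenue can have width of order $1/n$ in every design, while regret can be held to order $1/n^2$.

The closest work on pricing is Bahamou, Besbes and Mouchtaki (2024), which builds on Bergemann and Schlag (2008), Eren and Maglaras (2010), and Allouah, Bahamou and Besbes (2023). They compute robust prices from exact demand at finitely many prices, for general and for regular distributions of values. They also use the computation to select further test prices. I solve the design problem analytically as a function of the number of arms, for a different family of restrictions. To my knowledge, optimal designs with and without new treatments have not been compared before.

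Several tools are borrowed. Hiding a small peak in a flat revenue curve is familiar from Kleinberg and Leighton (2003). Interpolation on a graded mesh and bump functions are standard in approximation theory. The exponent $\pi\sqrt n$ comes from work on rational approximation by Newman (1964) and Ganelius (1976).

For convex *symmetric* classes of functions, optimization is known to be about as hard as uniform approximation (Wasilkowski 1984; Novak 1988). Shape restrictions are not symmetric, and the equivalence fails for convex demand. The main new steps are a matching second-order analysis of that case and a construction that transfers approximation lower bounds to regret when $k\ge3$.

Section 2 sets up the design problem, and Section 3 states and explains the results. Section 4 returns to the Kenyan experiment. Proofs and extensions are in the appendices.

## 2 Population design problem

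### 2.1 General framework

The treatment is a price $d\in[0,1]$, the potential outcome $Y(d)$ indicates purchase, and utility is $dY(d)$. After a change of units, this is the baseline utility in Higbee's application, with a continuum of prices in place of his grid. A demand curve $m$ gives revenue $v_m(d)=d\,m(d)$. For each covariate value $x$, the curve $m_P(\cdot,x)=\mathbb E_P[Y(\cdot)\mid X=x]$ is known to lie in a class $\mathcal S_k$ defined below.

A *design* is a nonempty finite set of *arms* $\mathcal D_0\subset[0,1]$, chosen before any outcome is seen. To isolate the role of the arms, I suppose that the experiment reveals mean demand at each arm exactly. The identified set and the maximum regret of a price $d$ are

$$
\mathcal M(m)=\{m'\in\mathcal S_k: m'=m\text{ on }\mathcal D_0\},\qquad
\Gamma(d,m)=\sup_{m'\in\mathcal M(m)}\Big[\sup_{d'\in[0,1]}v_{m'}(d')-v_{m'}(d)\Big].
$$

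The *guarantees* of the design, with and without new treatments, are

$$
r_k^{\rm new}(\mathcal D_0)=\sup_{m\in\mathcal S_k}\ \inf_{d\in[0,1]}\Gamma(d,m),\qquad
r_k^{\rm old}(\mathcal D_0)=\sup_{m\in\mathcal S_k}\ \min_{d\in\mathcal D_0}\Gamma(d,m).
$$

These quantities also cover targeted policies. Higbee's criterion for a policy $\delta$ is $\overline R_P(\delta)=\mathbb E_P[\Gamma(\delta(X),m_P(\cdot,X))]$. With discrete covariates and unconstrained targeting, it is minimized separately at each $x$. The two guarantees therefore equal $\sup_P\inf_\delta\overline R_P(\delta)$, with $\delta$ taking values in $[0,1]$ or in $\mathcal D_0$.

Write $r_k^{\rm new}(n)$ and $r_k^{\rm old}(n)$ for the infima of the guarantees over designs with at most $n$ arms. The equivalent number of arms is

$$
A_k(n)=\min\{n':\ r_k^{\rm old}(n')\le r_k^{\rm new}(n)\}.
$$

### 2.2 Shape restrictions

Let $\mathcal S_1$ be the nonincreasing functions from $[0,\infty)$ to $[0,1]$. For $2\le k<\infty$ and for $k=\infty$, let $\mathcal S_k$ consist respectively of the functions

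$$
m(d)=\int(1-\lambda d)_+^{k-1}\,\mu(d\lambda)\qquad\text{and}\qquad m(d)=\int e^{-\lambda d}\,\mu(d\lambda),\tag{1}
$$

where $\mu$ is a positive measure on $[0,\infty)$ of mass at most one.

By Williamson (1956), for finite $k\ge2$ these are exactly the continuous functions into $[0,1]$ such that $(-1)^jm^{(j)}$ is nonnegative, nonincreasing and convex on $(0,\infty)$ for $0\le j\le k-2$. By Bernstein's theorem, $\mathcal S_\infty$ imposes these conditions for every $j$. The classes shrink as $k$ grows.

Thus $\mathcal S_2$ is decreasing convex demand, which corresponds to a decreasing density of willingness to pay. The class $\mathcal S_3$ adds that this density is convex, and $\mathcal S_\infty$ consists of mixtures of exponential demand curves.

## 3 The value of new treatments

Throughout, $\asymp$ means equality up to positive factors that depend only on $k$.

**Theorem 3.1.** *The equivalent number of arms satisfies:*

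1. $A_1(n)=n+1$ *for every* $n\ge1$;
2. $A_2(n)=n+\frac56\ln n+O(1)$;
3. $A_3(n)\asymp n$, *and* $\liminf_{n\to\infty}A_3(n)/n\ge\sqrt{13}/3>1.2$;
4. $A_k(n)\asymp n^{(k-1)/2}$ *for* $4\le k<\infty$;
5. $\ln A_\infty(n)=\frac\pi2\sqrt n+O(\ln n)$.

The theorem follows from three lemmas. I explain them informally here and prove them in Appendix A. The first concerns the decision maker who is confined to tested prices.

**Lemma 3.2.** *For every $n\ge1$,*

$$
r_1^{\rm old}(n)=\frac1{n+1},\qquad r_2^{\rm old}(n)=\frac1{2n^2+2n+1}.
$$

*The second value is attained by the arms $d_i=2i(i+1)/(2n^2+2n+1)$, $1\le i\le n$. For $3\le k\le\infty$, $r_k^{\rm old}(n)\asymp n^{-2}$. Moreover, $r_3^{\rm old}(n)\ge(\frac13-o(1))n^{-2}$.*

Under convexity, then, the optimal arms are proportional to the triangular numbers. Further restrictions do not improve the order, because even a known smooth peak can fall between two arms.

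**Lemma 3.3.** *For every $n\ge1$, $r_1^{\rm new}(n)=1/(n+2)$. As $n\to\infty$,*

$$
r_2^{\rm new}(n)=\frac{1}{2\big(n+\frac56\ln n+O(1)\big)^2}.
$$

Under convexity, the worst case for the confined decision maker is linear demand whose revenue peaks midway between two arms. Collinear observations pin down a convex curve, so new prices remove this loss. But a slight bend in the curve makes revenue almost equal at three consecutive arms. Either of the two gaps between them may then contain the peak, and either may contain a dip. Moving into one gap does not protect against a peak in the other.

The logarithm measures how much regret is lost in creating this ambiguity. Consider a gap whose length is a fraction $\theta$ of its price. Leaving room for a kink at its left end lowers regret by a fraction $\theta/2$. Making the next gap a credible rival costs a further $\theta/3$. Regret is quadratic in the length of the gap, so the gap can be lengthened by a fraction $5\theta/12$. The $i$th gap has $\theta\approx2/i$, and the savings add up to $\frac56\ln n$ arms. The proof must also rule out gains from irregular spacing.

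**Lemma 3.4.** *For $3\le k<\infty$, $r_k^{\rm new}(n)\asymp n^{-(k-1)}$. Moreover, $r_3^{\rm new}(n)\le(\frac3{13}+o(1))n^{-2}$, and there are constants $c,C>0$ such that*

$$
c\,n^{-1/2}e^{-\pi\sqrt n}\le r_\infty^{\rm new}(n)\le C\,e^{-\pi\sqrt n}.
$$

The cases $k=2$ and $k=3$ have the same order. A convex curve is hardest to interpolate at a kink, but revenue never has an interior maximum at such a kink. When $k\ge3$, the point that is hardest to interpolate can be an optimal price, tied with a second one. The whole interpolation error then matters for regret.

Together, the lemmas show that $r_k^{\rm new}(n)/r_k^{\rm old}(n)$ tends to one exactly when $k\le2$, and to zero exactly when $k\ge4$. Appendix B shows that fractional assignment leaves this conclusion unchanged.

## 4 Application to rural electrification

The experiment of Lee, Miguel and Wolfram (2020), as analyzed by Higbee, has arms at $0$, $15$, $25$ and $35$ thousand shillings. It was not designed for this objective, but it illustrates how much placement can matter. Take $k=2$ and prices in $[0,35]$.

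By Lemma 3.2, four arms at approximately $3.4$, $10.2$, $20.5$ and $34.1$ guarantee regret of at most $35/41$ thousand shillings. This is about 854 shillings per household, and it requires no new price.

The actual arms cannot match this guarantee even when every price is available. The curves $(1-d/T)_+$ with $0<T\le15$ all produce the same data. A price $d\le15/4$ has regret at least $15/16$ when $T=15$. A price $d\ge15/4$ has regret $15/16$ when $T=15/4$. The guarantee is therefore at least 937 shillings. This is consistent with the large gain that Higbee estimates, since that gain is conditional on the demand actually observed.

## 5 Conclusion

The extent to which new treatments can replace experimental arms depends sharply on the order of the shape restriction. Monotonicity and convexity save a vanishing fraction of the arms. A restriction on the third derivative saves a constant fraction, and higher-order restrictions save almost all of them. These results concern single-wave designs judged by their worst case. They do not determine the exact constants for $3\le k<\infty$, and they do not cover sequential experiments.

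## Appendix A. Proof of Theorem 3.1

### A.1 Intermediate results

A *gap* is an interval between consecutive points of $\mathcal D_0\cup\{0,1\}$. Each class $\mathcal S_k$ is invariant under a change in the unit of price, and regret scales with that unit. Revenue at the arms is the same throughout an identified set, so

$$
r_k^{\rm old}(\mathcal D_0)=\sup_{m\in\mathcal S_k}\Big[\sup_{[0,1]}v_m-\max_{\mathcal D_0}v_m\Big].\tag{2}
$$

I use the following existing result.

**Lemma A.1** (Ganelius 1976; Tanaka, Okayama and Sugihara 2016, Theorem 4.2 with $r=1$). *There is a constant $C$ such that, for every $n$, some points $a_1,\dots,a_n\in(0,1]$ satisfy*

$$
\max_{0\le d\le1}\ d\prod_{i=1}^n\Big|\frac{d-a_i}{d+a_i}\Big|\le Ce^{-\pi\sqrt n}.
$$

By continuity, the points may be taken distinct after enlarging $C$. For $0\le a<b$, define

$$
B(a,b)=\frac{(b-a)^2}{4(a+b)},\qquad \beta(a,b)=\frac{(b-a)^2}{4ab}\quad(\text{the latter for }a>0).
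$$

**Lemma A.2.** *Let $m\in\mathcal S_2$, let $\ell(d)=\alpha-\sigma d$ be its chord over $[a,b]$, and let $V\ge\max\{v_m(a),v_m(b)\}$. Then $\alpha\le1$, and on $[a,b]$,*

$$
v_m(d)\le d\,\ell(d)\le V+B(a,b).
$$

*If $a>0$, then also $d\,\ell(d)\le V(1+\beta(a,b))$ on $[a,b]$.*

*Proof.* Convexity gives $m\le\ell$ on $[a,b]$ and $\alpha\le m(0)\le1$. Suppose $d\,\ell(d)$ exceeds $V$ somewhere on $[a,b]$. It then peaks at $p=\alpha/(2\sigma)\in(a,b)$, and the excess is at most

$$
\sigma\min\{p-a,b-p\}^2\le\frac{\min\{p-a,b-p\}^2}{2p}.
$$

The right side is largest at $p=(a+b)/2$, where it equals $B(a,b)$. For the last claim, $\ell$ lies below the chord $V(a+b-d)/(ab)$ of $V/d$. The revenue of that chord is at most $V(a+b)^2/(4ab)$. ∎

The next lemma is the source of the constant $5/6$.

**Lemma A.3.** *Let $0<a<b<c\le1$ with $b^2\ge ac$, and let $q>1$ solve $q+q^2=(b+c)/a$. If there is no arm in $(a,b)$ and at most one in $[b,c)$, then*

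$$
r_2^{\rm new}(\mathcal D_0)\ge\frac{a(q-1)^2}{8q}.
$$

*Proof.* Measure price in units of $a$ and demand in units of $1/2$. Then $a=1$ and demand is bounded by $2$. It suffices to find data under which every price has maximum regret at least $\beta=(q-1)^2/(4q)$.

The condition $b^2\ge c$ gives $b\ge q$. Put $p=(b+c)/2=(q+q^2)/2$. Let $b'$ be the arm in $[b,p)$ if there is one, and let $b'=p$ otherwise. Put $c'=2p-b'$. Then $q\le b'\le p\le c'\le q^2$, and there is no arm in $(1,b')\cup(b',c')$.

Define the lines

$$
\ell_0(d)=2-d,\qquad \ell_1(d)=\frac{2p-d}{q^3},\qquad \ell_2(d)=\ell_1(c')\Big(2-\frac d{c'}\Big).
$$

The line $\ell_0$ is tangent to $1/d$ at $1$, and $\ell_1$ is the chord of $1/d$ over $[q,q^2]$. For $z\in[q,b']$, let $L_z$ be the line through $(1,1)$ and $(z,\ell_1(z))$.

We have $\ell_1(z)\ge1/z>\ell_0(z)$, $\ell_1(1)<1$ and $c'\ge p$. Hence the slopes of $\ell_0,L_z,\ell_1,\ell_2$ are negative and nondecreasing in that order, and consecutive lines meet at $1$, $z$ and $c'$. Consider the admissible curves

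$$
m_z=\max\{\ell_0,L_z,\ell_1,\ell_2,0\},\qquad
m_*=\max\{\ell_0,\ell_1,\ell_2,0\},\qquad
m^*=\max\{\ell_0,L_{b'},\ell_2,0\}.
$$

Deleting $L_z$ from $m_z$ changes it only on $(1,z)$. Deleting $\ell_1$ from $m_{b'}$ changes it only on $(b',c')$. All of these curves therefore agree at every arm.

Along $L_z$, revenue at the price $(1+z)/2$ exceeds revenue at $z$ by

$$
G(z)=\tfrac14\big[1+z+(1-3z)\ell_1(z)\big].
$$

This is a convex quadratic with $G(q)=\beta$ and $G'(q)=\frac14(1-1/q)^3>0$. Thus $G(z)\ge\beta$ for all $z\ge q$. There are now three cases for the chosen price $d$.

- If $d\le q$, use $m_*$. Revenue is at most $1$ at $d$, and it is at least $p\,\ell_1(p)=1+\beta$ at $p$.
- If $q\le d\le b'$, use $m_d$. Regret is at least $G(d)\ge\beta$.
- If $d\ge b'$, use $m^*$ and put $W=b'\ell_1(b')=c'\ell_1(c')\ge1$. The revenues of $\ell_0$ and $\ell_2$ never exceed $1$ and $W$ respectively. The revenue of $L_{b'}$ is concave and is larger at $(1+b')/2$ than at $b'$, so it is at most $W$ beyond $b'$. Hence $v_{m^*}(d)\le W$, and regret is at least $G(b')\ge\beta$. ∎

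The last intermediate result converts uncertainty about demand into regret when $k\ge3$.

**Lemma A.4.** *There is an absolute constant $c_0>0$ with the following property. Let $3\le k\le\infty$ and $p\in(0,1]$. Suppose $f_+,f_-\in\mathcal S_k$ agree on $\mathcal D_0\cup\{3p/4\}$ and satisfy $d f_\pm(d)\le2p$ on $[0,1]$. Then*

$$
r_k^{\rm new}(\mathcal D_0)\ge c_0\,p\,|f_+(p)-f_-(p)|.
$$

*Proof.* Rescale prices so that $p=4$, and put $u=1/(1+d)$. Each positive power of $u$ lies in $\mathcal S_\infty$. The function

$$
m_0=143u+161u^2+40u^3+400u^4
$$

has revenue

$$
d\,m_0(d)=144-Q(u),\qquad Q(u)=(4u-1)^2(5u-1)^2.
$$

This revenue has two global maxima, at $d=3$ and $d=4$.

Let $F(d)=d(f_+(d)+f_-(d))/2$. Then $0\le F\le8$ at all feasible prices. Since $f_\pm\in\mathcal S_3$, representation (1) bounds $F$, $F'$ and the Lipschitz constant of $F'$ on $[2,5]$ by absolute constants.

For $w=\sum_{j=1}^4e_ju^j$, the revenue $H(d)=d\,w(d)$ is $(1-u)$ times an arbitrary cubic in $u$. Hermite interpolation gives coefficients $e_j$, bounded by an absolute constant, such that $H$ matches $F$ in value and derivative at $3$ and $4$. It follows that $|F-H|\le C_0Q(u)$ at all feasible prices, for an absolute constant $C_0$. On $[2,5]$ this is Taylor's theorem. Elsewhere, $F$ and $H$ are bounded and $Q$ is bounded away from zero.

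Choose an absolute $\gamma\in(0,1]$ with $\gamma C_0\le1$ and $\gamma|e_j|\le40$ for all $j$. Set

$$
m_\pm=(m_0-\gamma w+\gamma f_\pm)/1000.
$$

These curves are nonnegative combinations of members of $\mathcal S_k$, and $m_\pm(0)<1$. They therefore lie in $\mathcal S_k$, and they agree on $\mathcal D_0$.

Their average revenue is $(144-Q+\gamma(F-H))/1000$. It is at most $0.144$, with equality at $3$ and $4$. Suppose without loss of generality that $\Delta=f_+(4)-f_-(4)\ge0$. Then

$$
v_{m_+}(4)=0.144+2\gamma\Delta/1000,\qquad v_{m_-}(3)=0.144.
$$

The regret of any price, averaged over the two curves, is thus at least $\gamma\Delta/1000$. Undoing the rescaling proves the claim with $c_0=\gamma/4000$. ∎

### A.2 Proof of Lemma 3.2

*Decreasing demand.* On a gap $[a,b]$, we have $v_m(d)\le v_m(a)+b-a$. The curve $\mathbf 1\{d<b\}$ gives a loss of at least $b-a$ in (2). The guarantee is therefore the length of the longest gap, whose smallest possible value is $1/(n+1)$.

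*Convex demand.* Write the arms as $d_1<\dots<d_n$ and put $d_0=0$. Then

$$
r_2^{\rm old}(\mathcal D_0)=\max\Big\{\max_{0\le i<n}B(d_i,d_{i+1}),\ 1-d_n\Big\},
$$

with $B(0,0)=0$. The upper bound follows from Lemma A.2, together with monotonicity above $d_n$. The curves $(1-d/(d_i+d_{i+1}))_+$ and $m\equiv1$ attain the individual terms.

The function $B(a,b)$ decreases in $a$ and increases in $b$, and

$$
B\big(2i(i+1)\epsilon,\ 2(i+1)(i+2)\epsilon\big)=\epsilon.
$$

By induction, a guarantee of $\epsilon$ forces $d_i\le2i(i+1)\epsilon$. Hence $1\le d_n+\epsilon\le(2n^2+2n+1)\epsilon$. The stated design attains equality.

*Higher orders.* The upper bound follows from $\mathcal S_k\subset\mathcal S_2$. For the lower bound, choose $p\in[1/2,1]$ at distance at least $1/(4n+4)$ from every arm, and take $m(d)=e^{-d/p}$. Revenue is $p\,\phi(d/p)$ with $\phi(u)=ue^{-u}$. This function is unimodal and has a nondegenerate maximum at $1$, so every arm loses at least a constant times $n^{-2}$.

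For $k=3$, take $m(d)=(1-d/(3p))_+^2$. Now $\phi(u)=u(1-u/3)_+^2$, and

$$
\phi(1)-\phi(u)=\tfrac19(u-1)^2(4-u)\qquad(0\le u\le3).
$$

This is asymptotic to $\frac43(\sqrt u-1)^2$ as $u\to1$. Consider designs with guarantee $\epsilon\to0$. Every $p\in[\sqrt\epsilon,1]$ must have an arm $d$ with

$$
|\sqrt d-\sqrt p|\le\tfrac12\sqrt{3\epsilon}\,(1+o(1)),
$$

uniformly in $p$. Covering the values of $\sqrt p$ requires $n\sqrt{3\epsilon}\ge1-o(1)$. ∎

### A.3 Proof of Lemma 3.3

In the upper bounds, $V$ denotes the largest revenue at an arm, and $v$ is the revenue of an arbitrary curve $m$ consistent with the data.

**Decreasing demand.** For a gap $[a,b]$, the curves $\mathbf 1\{d\le t\}$ with $a\le t<b$ give the same data. A price $d\le a$ has maximum regret at least $b-a$. A price $d>a$ has maximum regret at least $\max\{\min(d,b),\,b-d\}\ge b/2$. A guarantee of $\epsilon$ therefore requires $b\le\max\{a+\epsilon,2\epsilon\}$ for every gap. By induction, $1\le(n+2)\epsilon$.

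Conversely, let $\epsilon=1/(n+2)$ and use the arms $2\epsilon,3\epsilon,\dots,(n+1)\epsilon$. Revenue is at most $\epsilon$ on $[0,\epsilon]$, at most $2\epsilon\,m(\epsilon)$ on $[\epsilon,2\epsilon]$, and at most $V+\epsilon\,m(\epsilon)$ on $[2\epsilon,1]$. If $V\ge\epsilon$, the best arm has regret at most $\epsilon$. If $V<\epsilon$, the new price $\epsilon$ does.

**Convex demand: lower bound.** Let

$$
y_j=j+\tfrac56\ln j-j^{-1/2},\qquad a_j=2\epsilon y_j^2.
$$

The sequence $y_j$ is positive, increasing and concave, so $a_{j+1}^2\ge a_ja_{j+2}$. Write $y=y_j$ and $\kappa=y_{j+1}-y_j$. As $j\to\infty$,

$$
\kappa=1+\frac5{6y}+\frac{1+o(1)}{2y^{3/2}},\qquad y_{j+2}=y+2\kappa+O(y^{-2}).
$$

For the triple $(a_j,a_{j+1},a_{j+2})$, the number $q$ in Lemma A.3 satisfies

$$
q+q^2=2+\frac{6\kappa}y+\frac5{y^2}+O(y^{-3}),\qquad\text{so}\qquad q=1+\frac{2\kappa}y+\frac1{3y^2}+O(y^{-3}).
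$$

Consequently,

$$
\frac{a_j(q-1)^2}{8q\,\epsilon}=\Big(\kappa+\frac1{6y}\Big)^2\Big(1-\frac2y\Big)+O(y^{-2})=1+\frac{1+o(1)}{y^{3/2}}.
$$

This exceeds one for all $j\ge j_0$, where $j_0$ does not depend on $\epsilon$.

Choose $\epsilon$ so that $a_{n+j_0+2}=1$, and suppose a design has guarantee at most $\epsilon$. Consider the $n+2$ cells $[a_j,a_{j+1})$ with $j_0\le j\le n+j_0+1$. By Lemma A.3, every empty cell other than the last is followed by a cell containing at least two arms. The design thus has at least $n+1$ arms. Therefore

$$
r_2^{\rm new}(n)\ge\frac1{2y_{n+j_0+2}^2}.
$$

**Convex demand: upper bound.** Now let

$$
y_j=j+\tfrac56\ln j+j^{-1/2},\qquad a_j=2y_j^2,
$$

and rescale the price range to $[0,a_J]$. Use the arms $a_{j_0},\dots,a_J$, where $j_0$ is a large absolute constant. Add a fixed number of arms below $a_{j_0}$ so that every gap there has $B\le1$. The design has $J+O(1)$ arms. I show that its guarantee is at most $1$, which is $1/(2y_J^2)$ in the original units.

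*Step 1: the gaps.* Let $[a,b]=[a_j,a_{j+1}]$ with $j\ge j_0$, and put $\theta=(b-a)/a$. With $y$ and $\kappa$ defined as before,

$$
\kappa=1+\frac5{6y}-\frac{1+o(1)}{2y^{3/2}},\qquad \theta=\frac2y+O(y^{-2}),\qquad B(a,b)=\kappa^2+O(y^{-2}).
$$

Hence

$$
B(a,b)=1+\tfrac56\theta-\eta,\quad\text{where }\eta\sim y^{-3/2},\qquad\text{and}\qquad a\theta^2=8+O(\theta).\tag{3}
$$

Next, $\beta_j:=\beta(a_j,a_{j+1})=\sinh^2(\ln y_{j+1}-\ln y_j)$. The first and second differences of $\ln y_j$ are $y^{-1}+O(y^{-2})$ and $-y^{-2}+O(y^{-3})$. Thus $\beta_j$ is decreasing for $j\ge j_0$, and

$$
\beta_{j+1}=\beta_j\big(1-\theta+O(\theta^2)\big).\tag{4}
$$

All implied constants in the rest of this proof are absolute. I take $j_0$ large enough that $\eta$ dominates each $O(\theta^2)$ term.

*Step 2: data for which the best arm may fail.* If the revenue of the chord is at most $V+1$ on every gap, choose the best arm. Otherwise, by Lemma A.2, some gap $[a,b]=[a_j,a_{j+1}]$ with $j\ge j_0$ has a chord $\ell(d)=\alpha-\sigma d$ whose revenue exceeds $V+1$ on the gap. Put

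$$
d_t=a(1+t\theta),\qquad z=v(b)-v(a),\qquad K=\sigma(b-a)^2/4.
$$

The revenue of the chord is

$$
U(t):=d_t\,\ell(d_t)=v(a)+zt+4Kt(1-t).
$$

It peaks at $t^*=\frac12+z/(8K)\in(0,1)$, where $d_{t^*}=\alpha/(2\sigma)$, and

$$
U(t^*)=v(a)+\frac z2+K+\frac{z^2}{16K}.\tag{5}
$$

Since $U(t^*)>\max\{v(a),v(b)\}+1$, we have $K(1-|z|/(4K))^2>1$. On the other hand,

$$
K=\alpha B(a,b)\,\frac{a+b}{2d_{t^*}}\le1+O(\theta).
$$

These two inequalities give $K=1+O(\theta)$ and $z=O(\theta)$. Hence $d_{t^*}=\frac{a+b}2(1+O(\theta^2))$ and $K=\alpha B(a,b)+O(\theta^2)$.

We may therefore write $\alpha=1-\xi\theta$ with $0\le\xi=O(1)$. By (3),

$$
K=1+\big(\tfrac56-\xi\big)\theta-\eta+O(\theta^2).\tag{6}
$$

Let $\rho=V-v(a)\ge\max\{0,z\}$. By (5), $1<U(t^*)-V\le K-\rho/2+O(\theta^2)$. It follows that

$$
\rho\le\big(\tfrac53-2\xi\big)\theta,\qquad\text{and so}\qquad \xi\le\tfrac56.\tag{7}
$$

*Step 3: bounds on revenue.* We have $V=U(t^*)+O(1)$, $U(t^*)=\alpha d_{t^*}/2$ and $\beta_j=O(\theta^2)$. Therefore

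$$
V\beta_j=K\,\frac{d_{t^*}^2}{ab}+O(\theta^2)=K+O(\theta^2).
$$

Applying Lemma A.2 and (4) to the later gaps gives

$$
v(d')\le V+K-\theta+O(\theta^2)\qquad\text{for }d'\ge b.\tag{8}
$$

Let $\ell_0$ be the line through $(0,1)$ and $(a,m(a))$. Convexity and $m(0)\le1$ give $m\le\ell_0$ below $a$ and $m\ge\ell_0$ above $a$. By (3), its revenue is

$$
d_t\,\ell_0(d_t)=U(t)-\xi a\theta^2t(1+t\theta)=v(a)+\big(4-8\xi+O(\theta)\big)t-\big(4+O(\theta)\big)t^2.\tag{9}
$$

*Step 4: the new price.* Choose the price $d_t$ with $t=\tau\theta$, where

$$
\tau=\tfrac12\ \text{ if }\xi\le\tfrac12,\qquad \tau=\tfrac38\ \text{ if }\xi>\tfrac12.
$$

This choice depends only on the data. Let $w=U(t)-v(d_t)$ be the unknown shortfall from the chord. By (9),

$$
0\le w\le8\xi t+O(\theta^2),\qquad v(d_t)=v(a)+4t-w+O(\theta^2).
$$

I compare $d_t$ with each feasible alternative $d_s$.

(i) Suppose $s\ge1$. By (6)–(8),

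$$
\begin{aligned}
v(d_s)-v(d_t)&\le\rho+K-\theta+(8\xi-4)t+O(\theta^2)\\
&\le1+(2\xi-1)\big(4\tau-\tfrac32\big)\theta-\eta+O(\theta^2)\le1.
\end{aligned}
$$

(ii) Suppose $t\le s\le1$. The function $\ell-m$ is concave and nonnegative on the gap, and it vanishes at $b$. Hence $U(s)-v(d_s)\ge(1-s)w$. Using (5) with $z+w$ in place of $z$,

$$
\begin{aligned}
v(d_s)-v(d_t)&\le U(s)+sw-U(t)\le K+\frac{z+w}2-4t+O(\theta^2)\\
&\le1+\big[\tfrac53-2\xi-4\tau(1-\xi)\big]\theta-\eta+O(\theta^2).
\end{aligned}
$$

The bracket equals $-1/3$ when $\tau=1/2$. It equals $1/6-\xi/2<0$ when $\tau=3/8$. The difference is therefore at most $1$.

(iii) Suppose $0\le s\le t$. Then $v(d_s)-v(d_t)\le U(s)-v(d_t)=O(\theta)$.

(iv) Suppose $s\le0$. By (7) and (9),

$$
v(d_s)-v(d_t)\le\frac{(8\xi-4)_+^2}{16}+O(\theta)\le\frac49+O(\theta).
$$

Regret is at most $1$ in every case. ∎

### A.4 Proof of Lemma 3.4

Fix the data and $\zeta>0$. Choose a consistent curve $m^*$ and a price $d^*$ whose revenue is within $\zeta$ of the supremum over all consistent curves and all prices. Comparing the price $d^*$ with the best arm, whose revenue is $V$, gives

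$$
\inf_d\Gamma(d,m^*)\le\zeta+\min\Big\{\sup_{m\in\mathcal M(m^*)}d^*\big(m^*(d^*)-m(d^*)\big),\ \ v_{m^*}(d^*)-V\Big\}.\tag{10}
$$

**Upper bound for finite $k$.** Use the arms $d_i=(i/n)^{k-1}$. By (1), $m^{(k-2)}$ is locally Lipschitz on $(0,\infty)$, and $|m^{(k-1)}(d)|\le(k-1)!\,d^{-(k-1)}$ almost everywhere.

For $i\ge k$ and $d\in[d_i,d_{i+1}]$, polynomial interpolation at the $k-1$ arms $d_{i-k+2},\dots,d_i$ has error at most

$$
\big(d_{i+1}/d_{i-k+2}-1\big)^{k-1}\le C_k\,i^{-(k-1)}.
$$

The interpolation weights are bounded in terms of $k$, because neighboring gaps have comparable lengths. Multiply by $d\le((i+1)/n)^{k-1}$, and use $d\le(k/n)^{k-1}$ on the first $k$ gaps. For any $m,m'\in\mathcal S_k$, this gives

$$
\sup_{d\in[0,1]}d\,|m(d)-m'(d)|\le C_k'\Big(n^{-(k-1)}+\max_{\mathcal D_0}|m-m'|\Big).\tag{11}
$$

The upper bound follows from (10).

**The constant for $k=3$.** Use the arms $d_i=(i/n)^2$. For $0\le i\le\sqrt n$ and for $i=n-1$, add the arm $((i+\frac12)/n)^2$. This adds $o(n)$ arms. Since $B(a,b)\le\frac12(\sqrt b-\sqrt a)^2$, the second term in (10) is at most $1/(8n^2)$ when $d^*$ lies in a subdivided gap.

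Otherwise $d^*\in[d_i,d_{i+1}]$ with $\sqrt n<i\le n-2$. The length $h$ of this gap satisfies $h^2/d_i=(4+o(1))n^{-2}$, uniformly in $i$. Let $\mu$ represent $m^*$, and put

$$
\omega=\mu\{\lambda:\ d_{i-1}<1/\lambda<d_{i+2}\}.
$$

Let $I_-$ and $I_+$ be the quadratic interpolants of the data at $d_{i-1},d_i,d_{i+1}$ and at $d_i,d_{i+1},d_{i+2}$. Members of $\mathcal S_3$ have nonpositive third divided differences, so every consistent curve lies between $I_-$ and $I_+$ on the gap. By Newton's interpolation formula,

$$
I_+(d)-I_-(d)=(d-d_i)(d_{i+1}-d)\int\lambda^2N(1/\lambda)\,\mu(d\lambda).
$$

Here $N(T)=(d_{i+2}-d_{i-1})\,[d_{i-1},\dots,d_{i+2}](\cdot-T)_+^2$ is the quadratic B-spline on these four knots. It vanishes outside $(d_{i-1},d_{i+2})$. Its maximum is $3/4+o(1)$, because the knots are asymptotically equally spaced. The first term in (10) is therefore at most $(\frac34\omega+o(1))n^{-2}$.

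For the second term, almost everywhere on the gap,

$$
-d\,v_{m^*}''(d)=\int\big(4\lambda d-6\lambda^2d^2\big)\mathbf 1\{\lambda d<1\}\,\mu(d\lambda)\le\tfrac23(1-\omega).
$$

The inequality holds for large $n$ because the integrand is at most $2/3$, and is nonpositive when $\lambda d\ge2/3$. It follows that

$$
v_{m^*}(d^*)-V\le\frac{h^2}8\cdot\frac{2(1-\omega)}{3d_i}=\Big(\frac{1-\omega}3+o(1)\Big)n^{-2}.
$$

Finally, $\min\{\frac34\omega,\frac13(1-\omega)\}\le\frac3{13}$ for every $\omega$.

**Lower bound for finite $k$.** Some open interval in $[3/4,1]$ of length $h=1/(4n+4)$ contains no arm. Let $p$ be its midpoint. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and put $g(d)=h^{k-1}\chi((d-p)/h)$. Taylor's formula gives

$$
g(d)=\int_0^\infty(1-d/T)_+^{k-1}\,\frac{(-1)^kT^{k-1}g^{(k)}(T)}{(k-1)!}\,dT.
$$

The signed measure in this formula has total variation at most $C_k=\|\chi^{(k)}\|_1$. Its positive and negative parts, divided by $C_k$, define curves $f_\pm\in\mathcal S_k$ with $f_+-f_-=g/C_k$. They satisfy the conditions of Lemma A.4, so $r_k^{\rm new}(\mathcal D_0)\ge c_0\,p\,h^{k-1}/C_k$.

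For $k=2$, Lemma A.4 does not apply, but the same construction gives the claim about widths in Section 1.1.

**Complete monotonicity.** Let

$$
\Phi(z)=\prod_{a\in\mathcal D_0,\ a>0}\frac{z-a}{z+a}.
$$

The difference between two consistent curves is analytic on the right half-plane, bounded there by $2$, and zero at the arms. By the maximum principle, its modulus is at most $2|\Phi|$. Lemma A.1 and (10) give the upper bound.

For the lower bound, fix any design with at most $n$ arms. Following Newman (1964), use the identity

$$
\int_0^\infty\ln\Big|\frac{t+a}{t-a}\Big|\,\frac{dt}t=\frac{\pi^2}2\qquad(a>0),
$$

whose integrand is nonnegative. The average of $\ln(t|\Phi(t)|)$ with respect to $dt/t$ over $[e^{-S},1]$ is at least $-S/2-n\pi^2/(2S)$. Taking $S=\pi\sqrt n$ gives a price $p\in(0,1]$ with $p|\Phi(p)|\ge e^{-\pi\sqrt n}$.

Define

$$
g(z)=\frac z{(1+z)^3}\cdot\frac{z-3/4}{z+3/4}\cdot\Phi(pz).
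$$

This real rational function vanishes at infinity and has its poles in the open left half-plane. Hence $g(z)=\int_0^\infty e^{-\lambda z}\nu(\lambda)\,d\lambda$ for a real function $\nu$.

At $z=iy$, each factor $(z-a)/(z+a)$ has modulus one, and its derivative has modulus $2a/(a^2+y^2)\le1/|y|$. The $L^2$ norms of $g$ and $g'$ on the imaginary axis are thus $O(1)$ and $O(n)$. By Plancherel's theorem, $\|\nu\|_2=O(1)$ and $\|\lambda\nu\|_2=O(n)$. Applying Cauchy–Schwarz on $[0,n]$ and on $[n,\infty)$ gives $\|\nu\|_1=O(\sqrt n)$.

Let $\nu_\pm$ be the positive and negative parts of $\nu$, and set

$$
f_\pm(d)=\frac1{\|\nu\|_1}\int_0^\infty e^{-(1+\lambda)d/p}\,\nu_\pm(\lambda)\,d\lambda.
$$

Then $f_\pm\in\mathcal S_\infty$ and $df_\pm(d)\le de^{-d/p}\le p$. Their difference is $e^{-d/p}g(d/p)/\|\nu\|_1$. It vanishes at $0$, at every arm and at $3p/4$, and at $p$ it has modulus $|\Phi(p)|/(56e\|\nu\|_1)$. Lemma A.4 now gives $r_\infty^{\rm new}(\mathcal D_0)\ge c\,n^{-1/2}e^{-\pi\sqrt n}$. ∎

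### A.5 Proof of Theorem 3.1

Lemma 3.2 gives

$$
A_1(n)=\big\lceil1/r_1^{\rm new}(n)\big\rceil-1,\qquad A_2(n)=\big(2r_2^{\rm new}(n)\big)^{-1/2}+O(1).
$$

It also gives $A_k(n)\asymp r_k^{\rm new}(n)^{-1/2}$ for $3\le k\le\infty$, and $A_3(n)\ge(1-o(1))(3r_3^{\rm new}(n))^{-1/2}$. Substituting Lemmas 3.3 and 3.4 proves all five parts. ∎

## Appendix B. Extensions

### B.1 Fractional assignment

Manski (2025) allows a population to be divided among several treatments. Let $r_k^{\rm frac}(n)$ be the best guarantee when the decision maker may choose a distribution over prices and receives its expected revenue. Clearly $r_k^{\rm frac}\le r_k^{\rm new}\le r_k^{\rm old}$.

**Proposition B.1.** *For $k=1,2$, $r_k^{\rm frac}(n)/r_k^{\rm old}(n)\to1$. For $3\le k\le\infty$, every bound in Lemma 3.4 holds for $r_k^{\rm frac}(n)$.*

*Proof.* Lemma A.4 bounds the regret of each price averaged over two fixed curves, so it also applies to distributions over prices. This proves the second claim.

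For the first claim, fix $a\in(0,1)$. For $k=1$, let $m(d)=\min\{1,a/d\}$. For $k=2$, let $m(d)=1-d/(2a)$ on $[0,a]$ and $m(d)=a/(2d)$ beyond $a$. In both cases revenue is constant and maximal on $[a,1]$.

On an arm-free interval $(s,qs)\subset[a,1]$, replace $m$ by the constant $m(s)$ if $k=1$, or by its chord if $k=2$. The new curve is admissible and gives the same data. The supremum of revenue rises by

$$
\Delta=a(q-1)\quad(k=1),\qquad \Delta=\frac{a(q-1)^2}{8q}\quad(k=2).
$$

If there are $M$ disjoint intervals of this kind, any distribution puts mass at most $1/M$ on one of them. Its maximum regret is then at least $(1-1/M)\Delta$.

Now take designs with at most $n$ arms and guarantees at most $\epsilon_n$, where $0<\epsilon_n\to0$. Fix $M\ge3$, put $\Delta=\epsilon_n/(1-2/M)$, and define $q$ from $a$ and $\Delta$ by the display above. There are fewer than $M$ disjoint arm-free intervals of ratio $q$ in $[a,1]$. Hence each interval $(a,a')$ with $a'\le1$ contains at least $\ln(a'/a)/\ln q-M$ arms.

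As $n\to\infty$, $\ln q\sim\Delta/a$ for $k=1$, and $\ln q\sim\sqrt{8\Delta/a}$ for $k=2$. Sum over a fixed finite partition of $[\zeta,1]$, let $n\to\infty$, refine the partition, and let $\zeta\to0$. This gives

$$
\liminf n\Delta\ge1\quad(k=1),\qquad \liminf n\sqrt{8\Delta}\ge\int_0^1a^{-1/2}\,da=2\quad(k=2).
$$

Letting $M\to\infty$ and comparing with Lemma 3.2 completes the proof. ∎

### B.2 Estimated demand

Part 4 of Theorem 3.1 does not require exact knowledge of demand at the arms. Use the design $d_i=(i/n)^{k-1}$, and let $\hat m\in\mathcal S_k$ be any estimate. By (11), a price that maximizes $v_{\hat m}$ has maximum regret at most

$$
2C_k'\Big(n^{-(k-1)}+\max_{\mathcal D_0}|\hat m-m|\Big).
$$

Estimation error of order $n^{-(k-1)}$ therefore preserves the rate. By (2) and Lemma 3.2, a decision maker confined to tested prices needs at least order $n^{(k-1)/2}$ arms to match it, whatever her sample size.
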